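# On the Optimal Weight Vector of a Quantizing Perceptron Followed by a Linear Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feuer and Cristi showed that Gaussian data and a memoryless criterion lead to perceptron weights collinear with the Wiener solution. We show that this result cannot be extended to a perceptron whose output passes through a linear filter. The training signal is Gaussian, has a flat low-pass spectrum, is oversampled by a large factor $\lambda$, and is observed in white Gaussian noise of the same power. For a hard limiter with $N\ge3$ weights and the best noncausal output filter, the minimal mean-square error is, up to constant factors,**

$$(\lambda N)^{-2/3}+\lambda^{-4/5}\ln^{2/5}\!\big(e+\lambda^{6/5}/N\big).$$

**Every multiple of the Wiener solution has an error bounded away from zero. We also give matching upper and lower bounds for monotone quantizers with any fixed number $q$ of thresholds. With no limit on $N$, the optimal order is $\lambda^{-4q/(4q+1)}$.**

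## I. Introduction

Consider a linear combiner followed by a nonlinearity, with stationary and jointly Gaussian input and training sequences. Feuer and Cristi [1] proved that, apart from a degenerate case noted in their proof, the optimal weight vector is a multiple of the Wiener solution. Their criterion is an almost arbitrary function of the present values of the combiner output and the training signal. Related results appear in [2], [3]. They left more complex structures open.

The simplest structure with memory places a linear filter after the nonlinearity. When the nonlinearity is a quantizer, this is also a data converter with linear reconstruction and no feedback. We determine its optimal error, up to constant factors, for an oversampled flat-spectrum signal in white noise. The Wiener solution fails, and *weight vectors with small error are nearly orthogonal to it*. They put almost all of the combiner's output power outside the signal band, where it serves as dither.

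Filters placed around a quantizer are usually optimized with the quantizer represented by additive white noise [4], [5]. Spectrally shaped dither is a known technique [6], [7]. For bounded band-limited signals and the signs of independently perturbed samples, the results of Masry [8] give an error $O(\lambda^{-2/3})$, as noted in [9]. Kumar and Prabhakaran [9] obtain $O(\lambda^{-1})$ by nonlinear reconstruction, and faster rates are possible for noiseless signals with feedback [10]. Neither device is available in our configuration. To our knowledge, the exponent $4/5$, its extension to several thresholds, and the dependence on $N$ are new. The lower bound holds for all weights, all monotone quantizers with $q$ thresholds, and all output filters, with no additive-noise approximation.

We use the classical expansion of the spectrum of a distorted Gaussian process [11], [12]. The counting argument which produces the logarithm adapts a sumset idea of Halász [13]. The construction is a stationary version of antithetic sampling [14].

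## II. The Main Result

Frequencies are taken modulo 1. Let $\lambda\ge2$ and $B=\{|\omega|\le1/(2\lambda)\}$. The training sequence $d(n)$ is zero-mean, stationary and Gaussian, with spectral density $\lambda 1_B$. The input is $x(n)=d(n)+v(n)$, where $v$ is independent white Gaussian noise of unit variance. Put

$$X(n)=[x(n),\dots,x(n-N+1)]^T,\qquad y(n)=W^TX(n),\tag{1}$$

and let $R=E\{X(n)X(n)^T\}$ and $P=E\{d(n)X(n)\}$. The Wiener solution is $R^{-1}P$.

A *quantizer with $q$ thresholds* is a function

$$g(u)=a_0+\sum_{i=1}^q a_i1\{u>b_i\},\qquad a_1,\dots,a_q\ge0.\tag{2}$$

The tracking criterion is

$$J=J(W,g)=\inf E\Big\{\Big[d(n)-\beta-\sum_k \beta_k\,g(y(n-k))\Big]^2\Big\},\tag{3}$$

where the infimum is over constants $\beta$ and finitely supported two-sided sequences $(\beta_k)$. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $q$. "Large $\lambda$" means $\lambda\ge\lambda_0(q)$.

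If $W=0$ or $g$ is constant, then $J=1$. Otherwise, since the class (2) is invariant under scaling, we may assume $E\{y^2\}=1$. Let $r(\tau)$ be the correlation of $y$, $S$ its spectral density, and $\mu$ the symmetric probability measure $S\,d\omega$. The in-band power is

$$t=\mu(B).$$

Let $h_k$ be the orthonormal Hermite polynomials for the standard normal density $\phi$, and let $c_k=E\{g(y)h_k(y)\}$. Scale $g$ so that $c_1=1$. Integration by parts gives, for $k\ge1$,

$$\sqrt k\,c_k=\sum_ip_ih_{k-1}(b_i),\qquad p_i=a_i\phi(b_i)\ge0,\qquad\sum_ip_i=1.\tag{4}$$

The process $g(y)$ has covariance $\sum_{k\ge1}c_k^2r(\tau)^k$. Its spectral density is therefore $S+D$, where

$$D=\sum_{k\ge2}c_k^2S^{*k}$$

and $*$ denotes circular convolution. Its cross-spectrum with $d$ equals the cross-spectrum $S_{dy}$ of $y$ with $d$. The noncausal Wiener formula and $|S_{dy}|^2\le\lambda S$ give

$$J=\int_B\Big(\lambda-\frac{|S_{dy}|^2}{S+D}\Big)d\omega\ \ge\ \lambda\int_B\Big(1-\frac S{S+D}\Big)d\omega,\tag{5}$$

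with $0/0=0$. For (1), we have $S>0$ almost everywhere and $|S_{dy}|^2=\lambda^2S/(1+\lambda)$ on $B$. Hence also

$$J\le\frac1\lambda+\lambda\int_B\frac DS\,d\omega.\tag{6}$$

Call $y$ *admissible* if it has zero mean, unit variance and a spectral density, and is jointly stationary and Gaussian with $d$. Formulas (3) and (5) apply to every admissible $y$, whether or not it has the form (1).

*Lemma 1:* Let $F(s)=\sum_{k\ge1}kc_k^2s^{k-1}$ for $|s|<1$. Every quantizer (2) with $c_1=1$ satisfies:

a) $\sum_{k=2}^{2q+1}c_k^2\gtrsim1$.

b) $F(-s)\ge0$ and $F(s)\ge q^{-1}(1-s^2)^{-1/2}$ for $0\le s<1$.

c) $\sum_{k\ge m}c_k^2\gtrsim m^{-1/2}$ for all real $m\ge2$.

Moreover, let $g^*$ be the quantizer whose $b_i$ and $p_i$ are the nodes and weights of the $q$-point Gauss quadrature for $\phi$. Then:

d) For $g^*$, the coefficients $c_k$ with $k\ge2$ vanish unless $k$ is odd and $k\ge2q+1$. Also, $\sum_{m\le k<2m}c_k^2\lesssim m^{-1/2}$ for $m\ge2$.

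*Proof:* Let $p(u)$ be a multiple of $\prod_i(u-b_i)$ with $E\{p(y)^2\}=1$, and write $p^2=1+\sum_{j=1}^{2q}\alpha_jh_j$. Equivalence of norms on polynomials of degree at most $q$ gives $\sum\alpha_j^2\le E\{p(y)^4\}\lesssim1$. By (4),

$$0=\sum_ip_i\,p(b_i)^2=1+\sum_{j=1}^{2q}\alpha_j\sqrt{j+1}\,c_{j+1}.$$

The Cauchy–Schwarz inequality proves a).

By (4), $F(s)=\sum_{i,l}p_ip_lM_s(b_i,b_l)$, where Mehler's formula reads

$$M_s(a,b)=\sum_{j\ge0}s^jh_j(a)h_j(b)=\frac1{\sqrt{1-s^2}}\exp\frac{2sab-s^2(a^2+b^2)}{2(1-s^2)}.$$

This kernel is positive, and it is positive semidefinite when $s\ge0$. Thus, for $0\le s<1$,

$$\frac{\Gamma(s)}{\sqrt{1-s^2}}\le F(s)\le\frac{q\Gamma(s)}{\sqrt{1-s^2}},\qquad\Gamma(s)=\sum_ip_i^2e^{sb_i^2/(1+s)}.\tag{7}$$

The function $\Gamma$ is nondecreasing and at least $1/q$. This proves b).

Take $s=1-1/m$. Since $s^m\ge1/4$, (7) gives

$$\sum_{k<m}kc_k^2\le4q\Gamma(s)\sqrt m.\tag{8}$$

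For $s'=1-1/(50q^2m)$, it gives $F(s')\ge5q\Gamma(s)\sqrt m$. Subtracting, we obtain $\sum_{k\ge m}kc_k^2(s')^{k-1}\ge\sqrt m$. Since $k(s')^{k-1}\le1/(1-s')=50q^2m$, c) follows.

The Gauss quadrature has positive weights, is symmetric, and is exact up to degree $2q-1$. With (4), this gives the vanishing in d). For $g^*$, the function $\Gamma$ is bounded in terms of $q$, so (8), with $2m$ in place of $m$, gives the last claim. □

Define

$$\vartheta(\tau)=\arccos|r(\tau)|.$$

This is the angle between the lines spanned by $y(0)$ and $y(\tau)$ in $L^2$. By stationarity, $\vartheta$ is even and subadditive. Also, $|r(\tau)|\le e^{-\vartheta(\tau)^2/2}$.

The next lemma isolates three sources of error: distortion of the in-band signal, products of this signal with the dither, and harmonics of high order.

*Lemma 2:* Let $y$ be admissible, let $J\le1/16$, and put $\varepsilon=1/(8q)$. Then $t>0$ and:

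a) $J\gtrsim t^{2q}$.

b) If $\sqrt t\le\varepsilon$, then

$$J\gtrsim\frac1\lambda\sum_{|\tau|\le\lambda,\ \vartheta(\tau)\le\varepsilon}\frac1{\vartheta(\tau)+\sqrt t}.$$

c) If $m\ge2$ and $\sum_{\tau\ne0}|r(\tau)|^m\le1/2$, then $J\gtrsim1/(\lambda t\sqrt m)$.

*Proof:* Let $G=\{\omega\in B:S>0,\ D\le S\}$. By (5),

$$|B\setminus G|\le\frac1{8\lambda},\qquad\lambda\int_G\frac DS\,d\omega\le2J.\tag{9}$$

In particular, $t>0$. Put $S_0=S1_B$. We claim that every finite symmetric nonnegative measure $K$ satisfies

$$\lambda\int_G\frac{S_0*K}S\,d\omega\ge\frac14K(B).\tag{10}$$

The left side is at least

$$\lambda\iint_{\omega\in G,\ \omega-\xi\in G}\frac{S(\omega-\xi)}{S(\omega)}\,d\omega\,K(d\xi).$$

The substitution $(\omega,\xi)\mapsto(\omega-\xi,-\xi)$ preserves the domain and the measure, and it inverts the ratio. Since $u+1/u\ge2$, the expression is at least $\lambda\int|G\cap(G+\xi)|K(d\xi)$. For $\xi\in B$, (9) gives $|G\cap(G+\xi)|\ge1/(4\lambda)$. This proves (10).

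For a), use $S^{*k}\ge S_0*\mu^{*(k-1)}$. A random walk with step law $\mu$, when at a point of $B$, remains in $B$ if its next step lies in the half of $B$ of opposite sign. Hence $\mu^{*(k-1)}(B)\ge(t/2)^{k-1}$. Now apply (9), (10) and Lemma 1a).

For b), let $\mu_1$ be the restriction of $\mu$ to the complement of $B$, and let $r_1(\tau)$ be its Fourier coefficients. They are real, with $|r_1|\le1-t$ and $|r-r_1|\le t$. The binomial expansion gives

$$S^{*k}\ge k\,S_0*\mu_1^{*(k-1)}.$$

The function $(1-2\lambda|\omega|)_+$ is at most $1_B$. Its Fourier coefficients are nonnegative, summable, and at least $2/(\pi^2\lambda)$ for $|\tau|\le\lambda$. For odd $k$, it follows that

$$\mu_1^{*(k-1)}(B)\gtrsim\lambda^{-1}\sum_{|\tau|\le\lambda}r_1(\tau)^{k-1}.$$

Summing over odd $k\ge3$ in (9) and (10), we get

$$J\gtrsim\frac1\lambda\sum_{|\tau|\le\lambda}\Big[\frac{F(r_1(\tau))+F(-r_1(\tau))}2-1\Big],$$

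where every term is nonnegative. Now $1-r_1^2\le2(1-|r_1|)\le\vartheta^2+2t$. If $\vartheta$ and $\sqrt t$ are both at most $\varepsilon$, Lemma 1b) shows that the bracket is at least $1/(4q\sqrt{\vartheta^2+2t})$. This proves b).

Under the hypothesis of c), Fourier inversion gives $S^{*k}\ge1/2$ for every $k\ge m$. So $D\gtrsim m^{-1/2}$ by Lemma 1c). By Cauchy–Schwarz, $\int_GS^{-1}d\omega\ge|G|^2/t$, and (9) completes the proof. □

We can now show that collinearity fails.

*Theorem 1:* Let $\psi$ be the angle between $W\ne0$ and $R^{-1}P$ in the inner product defined by $R$. For every $N$, every $\lambda\ge2$ and every quantizer (2),

$$J(W,g)\gtrsim(\cos\psi)^{4q}.$$

In particular, $J(\alpha R^{-1}P,g)\gtrsim1$ for every scalar $\alpha$.

*Proof:* With $W^TRW=1$, we have

$$|W^TP|=|E\{y(n)d(n)\}|\le\int_B\sqrt{\lambda S}\,d\omega\le\sqrt t.$$

The single input $x(n)$ has squared correlation coefficient $1/2$ with $d(n)$, so $P^TR^{-1}P\ge1/2$. Thus $\cos^2\psi\le2t$. Either $J>1/16$ or Lemma 2a) applies. □

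To describe the optimal error, denote

$$\theta=\frac1{4q+1},\qquad\ell=\ln\Big(e+\frac{\lambda^{1+\theta}}N\Big),$$

$$J_1=(\lambda N)^{-2q/(2q+1)},\qquad J_2=\Big(\frac{\sqrt\ell}\lambda\Big)^{4q/(4q+1)}.$$

The proofs use the scale $\delta=\lambda^{-\theta}\ell^{(1+\theta)/2}$, which satisfies

$$J_2=\Big(\frac{\delta^2}\ell\Big)^{2q}=\frac\ell{\lambda\delta}=\Big(\frac\delta\lambda\Big)^{2q/(2q+1)}.\tag{11}$$

Since $1\le\ell\lesssim\ln\lambda$, we have $\delta\ge\lambda^{-\theta}$ and $\delta=\lambda^{-\theta+o(1)}$, uniformly in $N$.

*Theorem 2:* Let $\lambda$ be large and let $g$ be any quantizer (2).

i) For every admissible $y$, $J\gtrsim\lambda^{-4q/(4q+1)}$.

ii) For every $N$ and every $W$ in (1), $J\gtrsim J_1+J_2$.

*Proof:* We may assume $J\le1/16$ and, by Lemma 2a), $\sqrt t\le\varepsilon$. Lemma 2a) and the term $\tau=0$ in Lemma 2b) give

$$J\gtrsim t^{2q}+\frac1{\lambda\sqrt t}\gtrsim\lambda^{-4q/(4q+1)}.$$

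This proves i), and also ii) when $N\ge\lambda^{1+\theta}$. If $t>\lambda^{-1/(2q+1)}$, then Lemma 2a) gives $J\gtrsim\lambda^{-2q/(2q+1)}\gtrsim J_1+J_2$. So assume from now on that

$$N\le\lambda^2,\qquad t\le\lambda^{-1/(2q+1)}.$$

The contribution of $v$ to $r(\tau)$ vanishes for $|\tau|\ge N$, and that of $d$ is at most $t$ in modulus. Thus $|r(\tau)|\le t$ and $\vartheta(\tau)\ge1$ for $|\tau|\ge N$. For $0<|\tau|<N$, subadditivity gives $\lceil N/|\tau|\rceil\vartheta(\tau)\ge1$. Hence

$$\vartheta(\tau)\ge\min\{1,|\tau|/(2N)\}\quad\text{for all }\tau.\tag{12}$$

Also, $W^TW\le E\{y^2\}=1$, so $\sum_\tau r(\tau)^2=\int S^2d\omega\le\sup S\le(1+\lambda)N$. For $m\ge m_0=8q+6$ and large $\lambda$, this gives

$$\sum_{|\tau|\ge N}|r(\tau)|^m\le t^{m-2}(1+\lambda)N\le\frac14.\tag{13}$$

Take $m=m_0+24N^2$. By (12), $\sum_{0<|\tau|<N}|r(\tau)|^m\le2\sum_{\tau\ge1}e^{-3\tau^2}<1/4$. Parts a) and c) of Lemma 2 now yield

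$$J\gtrsim t^{2q}+\frac1{\lambda Nt}\gtrsim J_1.$$

It remains to prove $J\gtrsim J_2$. By i), we may assume that $\ell$ exceeds a large constant. By Lemma 2a) and (11), we may assume $t\le\delta^2/\ell$. Let

$$U(a)=\{\tau:\vartheta(\tau)\le a\},\qquad k_1=\lfloor\delta^{-1/2}\rfloor.$$

There are two possibilities.

*First, suppose that $|U(k\delta)|\le k^2$ for all integers $1\le k\le k_1$.* Then $U(\delta)=\{0\}$. Take $m=10/\delta^2$, which exceeds $m_0$ for large $\lambda$. Grouping the lags by the size of $\vartheta$, we obtain

$$\sum_{0<|\tau|<N}|r(\tau)|^m\le\sum_{k\ge1}(k+1)^2e^{-5k^2}+2Ne^{-5k_1^2}\le\frac14$$

for large $\lambda$. By (13), Lemma 2c) and (11),

$$J\gtrsim\frac\delta{\lambda t}\ge\frac\ell{\lambda\delta}=J_2.$$

*Otherwise, $|U(k\delta)|\ge k^2+1$ for some $1\le k\le k_1$.* Let

$$i_0=\min\{\lambda/(N\delta),\ \delta^{-1/4}\},$$

and let $1\le i\le i_0$ be an integer. Then $2ik\delta\le2\delta^{1/4}\le\varepsilon$.

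By subadditivity, $U(ik\delta)$ contains the $i$-fold sumset of $U(k\delta)$. Finite nonempty sets of integers satisfy $|A+A'|\ge|A|+|A'|-1$, so $|U(ik\delta)|\ge ik^2$. By (12), this set lies in $[-2k\lambda,2k\lambda]$. Some interval of length $\lambda$ therefore contains at least $ik/4$ of its points. Subtracting one of these points from each of them shows that

$$V_i=\{\tau:|\tau|\le\lambda,\ \vartheta(\tau)\le2ik\delta\}$$

has at least $ik/4$ elements.

Let $i$ run over the powers of two in $[1,i_0]$. For each $\tau$, summing a geometric series gives

$$\sum_i\frac{1\{\tau\in V_i\}}{ik\delta}\lesssim\frac1{\vartheta(\tau)+\delta}\le\frac1{\vartheta(\tau)+\sqrt t}.$$

Consequently, by Lemma 2b),

$$J\gtrsim\frac1\lambda\sum_i\frac{|V_i|}{ik\delta}\gtrsim\frac{\ln i_0}{\lambda\delta}.$$

Finally, $\ln\delta^{-1/4}\gtrsim\ln\lambda\gtrsim\ell$, and for large $\ell$,

$$\ln\frac\lambda{N\delta}=\ln(e^\ell-e)-\frac{1+\theta}2\ln\ell\ge\frac\ell2.$$

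Thus $\ln i_0\gtrsim\ell$, and (11) gives $J\gtrsim J_2$. □

The bound is attained by a comb filter with one slightly perturbed tap.

*Theorem 3:* For large $\lambda$ and every $N\ge3$, there is an explicit $W$ with $J(W,g^*)\lesssim J_1+J_2$.

*Proof:* Let $T$ be the largest even integer not exceeding $\min\{(N+1)/2,\,1/\delta\}$, and put

$$L=\min\Big\{\Big\lfloor\frac{N-1}{2T-2}\Big\rfloor,\Big\lfloor\frac\lambda2\Big\rfloor\Big\},\qquad\rho=(\lambda T)^{-1/(4q+2)}.$$

Then $2\le T\le\lambda^\theta$ and $L\ge1$. Hence $\rho\ge\lambda^{-\theta}$ and $\rho T\le1$. With $z=\exp(-2\pi\sqrt{-1}\,L\omega)$, define

$$H(\omega)=\frac1\gamma\Big(\sum_{j=0}^{T-1}(-z)^j\Big)^2=\frac1\gamma\Big(\frac{1-z^T}{1+z}\Big)^2,\qquad\gamma^2=\frac{2T^3+T}3.$$

Let $W$ have the transfer function $(\rho+H)/\sigma$, where $\sigma$ makes $E\{y^2\}=1$. Its taps are at $0,L,\dots,(2T-2)L$, and $(2T-2)L\le N-1$.

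The coefficients of $\gamma H$ have moduli $1,2,\dots,T,\dots,2,1$, while $\gamma(1+z)H$ has $2T$ coefficients of modulus one. Also, $|1+z|^2|H|\le4/\gamma$. Therefore

$$\int|H|^2=1,\quad\sup|H|^2\lesssim T,\quad\int|1+z|^2|H|^2\lesssim T^{-2},\quad\int|1+z|^4|H|^2\lesssim T^{-3}.\tag{14}$$

On $B$ we have $|L\omega|\le1/4$, so $|1+z|^2\ge2$ and

$$|H|\lesssim T^{-3/2}\min\{1,(TL/\lambda)^2\}.$$

If $(N+1)/2\ge1/\delta$, then $T^{-3/2}=\lambda^{-3\theta/2+o(1)}$. Otherwise $TL\le N\le2\lambda^\theta$. In both cases $|H|\le\rho/2$ on $B$ for large $\lambda$. It follows that $\sigma\asymp1$ and

$$S\asymp\lambda\rho^2\ \text{ on }B,\qquad t\asymp\rho^2,\qquad S\lesssim T\ \text{ off }B.\tag{15}$$

By (6) and Lemma 1d),

$$J\lesssim\frac1\lambda+\frac1{\rho^2}\sum_{k\ge2q+1,\ k\text{ odd}}c_k^2\,\mu^{*k}(B).\tag{16}$$

Let $\Omega_1,\Omega_2,\dots$ be independent with law $\mu$, so that $\mu^{*k}(B)$ is the probability of the event

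$$\mathcal A_k=\{\Omega_1+\dots+\Omega_k\in B\}.$$

Let $\Xi_i\in[-1/2,1/2]$ represent $L\Omega_i+1/2$ modulo 1. These variables are symmetric, and $4|\Xi_i|\le|1+z|$ at $\omega=\Omega_i$. By (14), (15) and $\rho T\le1$,

$$E\{\Xi_i^2\}\lesssim T^{-2},\qquad E\{\Xi_i^4\}\lesssim\rho^2+T^{-3}.\tag{17}$$

Since $|L\omega|\le1/4$ on $B$, for odd $k$ we have

$$|\Xi_1+\dots+\Xi_k|\ge1/4\quad\text{on }\mathcal A_k.\tag{18}$$

Consider first odd $k$ with $2q+1\le k<k_0=4q+4$. All the $\Omega_i$ lie in $B$ with probability $t^k$. On the rest of $\mathcal A_k$, there are $i\ne j$ with $|\Xi_i|\ge1/(4k)$ and $\Omega_j\notin B$. Indeed, if some $\Omega_i$ lies in $B$, then $|\Xi_i|\ge1/4$; if none does, use (18).

For a fixed pair $(i,j)$, the condition on $\Xi_i$ has probability $\lesssim T^{-2}$ by (17). Given all the variables except $\Omega_j$, the probability that $\Omega_j\notin B$ and $\mathcal A_k$ occurs is $\lesssim T/\lambda$ by (15). Hence

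$$\mu^{*k}(B)\lesssim\rho^{4q+2}+\frac1{\lambda T}.\tag{19}$$

For larger $k$ we need a bound on $Q(m)=\sup_\xi\mu^{*m}(\xi+B)$, which is nonincreasing in $m$. With $M=\lfloor\lambda\rfloor$, the normalized Fejér kernel $(\sin\pi M\omega/(M\sin\pi\omega))^2$ is at least $4/\pi^2$ on $B$. Its Fourier coefficients are at most $1/M$ and vanish for $|\tau|\ge M$. Thus

$$Q(m)\lesssim\frac1\lambda\sum_{|\tau|\le\lambda}|r(\tau)|^m.$$

Here $|r(\tau)|\le t$ unless $\tau=jL$ with $|j|<2T$. For those lags, the argument for (12) gives $\vartheta(jL)\ge|j|/(4T)$. Also, $t^m\le1/\lambda$ for $m\ge2q+2$ and large $\lambda$. Writing $\Lambda=\lambda/L\ge2$, we conclude that

$$Q(m)\lesssim\frac1\lambda\Big(1+\min\Big\{\frac T{\sqrt m},\Lambda\Big\}\Big),\qquad m\ge2q+2.\tag{20}$$

For odd $k\ge k_0$, split the indices into groups of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. By (18), on $\mathcal A_k$ the $\Xi_i$ of one group have a sum of modulus at least $1/8$. Bound the probability of this by the fourth moment, using (17). Given that group, $\mathcal A_k$ has probability at most $Q(\lfloor k/2\rfloor)$. So (20) gives

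$$\lambda\mu^{*k}(B)\lesssim\min\Big\{1,\ \frac{k^2}{T^4}+k(\rho^2+T^{-3})\Big\}\Big(1+\min\Big\{\frac T{\sqrt k},\Lambda\Big\}\Big).\tag{21}$$

Multiply (21) by $c_k^2$ and sum over the blocks $m\le k<2m$, where $m=k_0,2k_0,4k_0,\dots$, using Lemma 1d). The blocks with $m>T^2$ contribute $\lesssim1/T$. The others contribute at most a constant times

$$\sum_{m\le T^2}\Big[\frac m{T^3}+(\rho^2+T^{-3})\min\{T,\Lambda\sqrt m\}\Big]\lesssim\frac1T+(\rho^2+T^{-3})\,T\ln\big(2+\min\{\Lambda,T\}\big),$$

where the sum is over the same values of $m$. Together with (16) and (19), this yields

$$J\lesssim\frac1\lambda+\rho^{4q}+\frac1{\lambda T\rho^2}+\frac{T\ln(2+\Lambda)}\lambda.$$

The first term is at most $J_2$. The second and third both equal $(\lambda T)^{-2q/(2q+1)}$. This is $\lesssim J_1+J_2$ by (11), because $T\asymp\min\{N,1/\delta\}$. Finally, $\Lambda\lesssim1+\lambda T/N\le1+\lambda^{1+\theta}/N$, so the last term is $\lesssim\ell/(\lambda\delta)=J_2$. □

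*Corollary 1:* For fixed $q$, large $\lambda$ and all $N\ge3$,

$$\inf_{W,\,g}J(W,g)\asymp(\lambda N)^{-\frac{2q}{2q+1}}+\lambda^{-\frac{4q}{4q+1}}\Big[\ln\Big(e+\frac{\lambda^{(4q+2)/(4q+1)}}N\Big)\Big]^{\frac{2q}{4q+1}},\tag{22}$$

where $g$ ranges over the quantizers (2). Along any sequence of designs within a fixed factor of this infimum, the angle $\psi$ tends to $\pi/2$ as $\lambda\to\infty$.

*Proof:* Theorems 2 and 3 give (22). Its right side tends to zero, so Theorem 1 gives the last statement. □

We close with three choices of the nonlinearity.

*Case 1. The hard limiter ($q=1$).* Here $g^*$ is the sign function up to an affine change of the output, and (22) is the formula in the abstract. For fixed $N\ge3$, the optimal error has order $\lambda^{-2/3}$. For $\lambda^{1/5}\le N\le\lambda$, it has order $\lambda^{-4/5}(\ln\lambda)^{2/5}$, so extra weights in this range gain only a constant factor. The order $\lambda^{-4/5}$ is reached if and only if $N$ is at least of order $\lambda^{6/5}$.

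*Case 2. Two bits ($q=3$).* With no limit on $N$, the optimal order is $\lambda^{-12/13}$. For $E\{y^2\}=1$, it is attained with thresholds $0,\pm\sqrt3$ and with outer steps $e^{3/2}/4$ times the central step.

*Case 3. $g(u)=u$.* Here $D=0$, and (5) gives $J=1/(1+\lambda)$ for every $W\ne0$. By Theorem 2, no monotone quantizer with a bounded number of thresholds attains this order.

## III. Conclusion

The collinearity theorem of [1] does not survive the addition of a linear filter after the nonlinearity. For a flat band-limited Gaussian signal in white noise and a monotone quantizer with a fixed number of thresholds, the Wiener direction leaves a constant error. The optimal error tends to zero at the rate (22). Theorem 2i) also covers infinitely long input filters and added stationary Gaussian dither with any spectral density, so neither can improve the exponent $4q/(4q+1)$. The leading constants, and the corresponding problem for several perceptrons in parallel, are not determined here.
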